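# On the Size of Near-Optimal Controllers for POMDP with Constant Optimal Average Cost

Claude

*Autonomous unpublished manuscript*

Yu and Bertsekas proved that a finite partially observable Markov decision process (POMDP) with constant optimal average cost has $\epsilon$-optimal finite-state and finite-history controllers. We show that neither conclusion comes with any rate. For every nondecreasing function $f$, we construct such a POMDP, with eight states and real transition probabilities, in which for all $\epsilon\le 10^{-5}$ an $\epsilon$-optimal controller needs more than $f(1/\epsilon)$ internal states or, respectively, a history longer than $f(1/\epsilon)$. Both bounds allow randomization, and the second allows arbitrary dependence on time.

We then show that giving a finite-state controller a clock always removes the obstruction. Every finite POMDP with $n$ states and constant optimal average cost has a deterministic, periodically time-varying, $\epsilon$-optimal controller with at most $C\epsilon^{-(n-1)}$ internal states. Here $C$ depends on the POMDP, and the clock is not counted as memory. When $n$ is a multiple of four, the exponent cannot be lowered to $n/13$.

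*Key words:* partially observable Markov decision processes; average cost criterion; finite-state controllers; periodic policies; memory lower bounds

## 1. Introduction.

**1.1. Average cost POMDP.** Consider a POMDP with finite state, control, and observation spaces $\mathcal S,\mathcal U,\mathcal Y$, and let $n=|\mathcal S|$. When control $U_t$ is applied at state $S_t$, a cost $g(S_t,U_t)\in[0,1]$ is incurred. The next state is drawn from $p(S_{t+1}\mid S_t,U_t)$, and an observation from $p(Y_{t+1}\mid S_{t+1},U_t)$. A policy $\pi$ selects $U_t$, possibly at random, knowing only $(U_0,Y_1,\dots,U_{t-1},Y_t)$.

Let $J_k^\pi(\xi)$ be the expected cost of the first $k$ stages from the initial distribution $\xi\in\mathcal P(\mathcal S)$. Let $J_-^\pi(\xi)$ and $J_+^\pi(\xi)$ be the liminf and limsup of $J_k^\pi(\xi)/k$. The POMDP has *constant optimal average cost* $\lambda$ if
$$\inf_\pi J_-^\pi(\xi)=\lambda,\qquad\forall\,\xi\in\mathcal P(\mathcal S).\tag{1}$$
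We then call $\pi$ *$\epsilon$-optimal* if $J_+^\pi(\xi)\le\lambda+\epsilon$ for all $\xi$. The point mass at $s$ is written $e_s$.

**1.2. Three classes of controllers.** A *finite-state controller* (FSC) has an internal state $Z_t$ in a finite set, with $Z_0$ independent of $S_0$. It is specified by kernels $P(U_t\mid Z_t,Y_t)$ and $P(Z_{t+1}\mid Z_t,Y_t,U_t)$ that do not depend on $t$ ($Y_0$ is a dummy symbol).

A *clocked controller* is defined in the same way, except that its kernels may depend on $t$. If it has $m$ internal states and its kernels have period $T$, it can be implemented as an FSC with $mT$ states.

A *finite-history controller of length $m$* draws $U_t$, with fresh randomness, from a distribution determined by $t$ and the last $m$ control–observation pairs. The dependence on $t$ is unrestricted. Since such a controller sees its own recent controls, it may use them to carry older information forward.

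**1.3. Scope of the paper.** Under (1), Yu and Bertsekas [17] obtain an $\epsilon$-optimal policy by restarting a finite-horizon policy periodically. Their policy is both an FSC and a finite-history controller, and they give no estimate of its size. We determine what kind of estimate is possible under (1).

- In a single eight-state POMDP, the required FSC size and history length can both exceed any prescribed nondecreasing function of $1/\epsilon$ (Theorem 2.1).
- In every fixed POMDP, a periodic clocked controller needs only $O(\epsilon^{-(n-1)})$ internal states (Theorem 2.2).
- An exponent linear in $n$ is necessary for clocked controllers (Example 3.2).

Thus any superpolynomial growth of a near-optimal FSC can be confined to a counter that never looks at an observation.

The closest subsequent work is that of Chatterjee, Saona, and Ziliotto [3], which builds on Venel and Ziliotto [16]. Without assuming (1), it gives an $\epsilon$-optimal FSC for each fixed initial distribution, with no bound on its size. We follow the plan of [3, 16]: approach a good belief, and then maintain the optimal cost while tracking supports. Our new step is that, under (1), the supports can be chosen so that the excess cost over $k$ stages is bounded uniformly in $k$. The bounds of this kind that we know of come from a bounded solution of the optimality equation, under additional assumptions (e.g., Platzman [14], Hsu [9]). Condition (1) does not imply that such a solution exists [17, Example 3.1]. Asadi, Chatterjee, and Lurie [1] obtain rates within families of supports when the state is revealed with positive probability at each stage.

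As for lower bounds, the undecidability results of Madani, Hanks, and Condon [12] and Gimbert and Oualhadj [6] already indicate that general POMDP can require very large controllers. Our construction shares with theirs the amplification of a small advantage by repetition. Theorem 2.1 concerns one small model satisfying (1), all small $\epsilon$, and randomized controllers of both types. Kutay, Eryilmaz, and Shroff [11] give information-theoretic lower bounds for clocked controllers in discounted problems.

The value of a clock is known in hypothesis testing (Cover [4], Hellman and Cover [8]) and in the Big Match (Hansen, Ibsen-Jensen, and Neyman [7]). Sinha, Geist, and Mahajan [15] show that periodic policies can outperform stationary ones in a POMDP. We know of no earlier general bound like Theorem 2.2.

We prove the two theorems in §2, give examples in §3, and list remaining questions in §4.

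## 2. Main results.

**2.1. No rate for finite-state or finite-history controllers.** We construct a POMDP in which the controller can become nearly certain that the state is good only by solving a Diophantine approximation problem accurately. To keep the state good, it must then remember one bit through waits of random length.

There is a *failure* state $F$, three *bad* states $1,2,3$, and four *good* states $Q_0,Q_1,W_0,W_1$. The cost is $0$ at good states and $1$ elsewhere. For irrational $\theta_1,\theta_2\in(0,1)$, to be chosen below, put
$$d_1=(1,0,-1),\quad d_2=(0,1,-1),\quad \gamma=\tfrac12(d_1+d_2),\quad V=\{\theta_1d_1,\,-d_1,\,\theta_2d_2,\,-d_2\},\quad c=\tfrac18 .$$
Every control takes $F$ to state $1$. The other transitions are given in the table, and all probability not listed goes to $F$.

| Control | From bad state $j$ | From a good state |
|---|---|---|
| shift $v\in V$ | stay with probability $ce^{v_j}$ | $Q_0$ stays with probability $c$ |
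| merge | to $Q_0$ with probability $c$; to each bad $i$ with probability $ce^{\gamma_i}/3$ | $Q_0$ stays with probability $c$ |
| answer $i\in\{0,1\}$ | stay | $Q_i$ goes to $W_0$ or $W_1$, each with probability $1/2$ |
| wait | stay | $W_i$ goes to $W_i$ or $Q_i$, each with probability $1/2$ |

The observation is $*$ exactly when the new state is $F$. After an answer, the new state $W_i$ emits $i$. After a wait, $W_i$ emits $0$ and $Q_i$ emits $1$. In all remaining cases the observation is a fair bit. We call the two answers and the wait *holding* controls.

Suppose the state is known not to be $F$. Let $x$ be the unnormalized conditional probability of the good states, let $x_1,x_2,x_3$ be those of the bad states, and let $b=x_1+x_2+x_3$. If the next observation is not $*$, then up to a common factor the new weights satisfy
$$\begin{aligned}
\text{holding:}\quad&x_j'=x_j,&&x'\le x;\\
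\text{shift }v:\quad&x_j'=e^{v_j}x_j,&&x'\le x;\\
\text{merge:}\quad&x_j'=e^{\gamma_j}b/3,&&x'\le x+b.
\end{aligned}\tag{2}$$
The last two inequalities are equalities when $Q_0$ is the only possible good state. Define
$$\kappa(v)=\frac13\sum_{j=1}^3e^{\gamma_j+v_j},\qquad \delta(N)=\min\{\kappa(v)-1:\ v\text{ is a sum of at most }N\text{ shifts}\}.$$
For any sum $v$ of shifts, $\gamma+v$ is nonzero and its coordinates add up to zero, so $\kappa(v)>1$. Also $\kappa(0)<2$. Hence $0<\delta(N)<1$. Since $\theta_1,\theta_2$ are irrational, $\gamma+v$ can be made arbitrarily small, so $\delta(N)\downarrow0$.

This convergence can be arbitrarily slow. We use alternating scales, as in Khintchine's construction of singular vectors.

LEMMA 2.1. *For every nondecreasing $N:[1,\infty)\to\mathbb N$, one can choose $\theta_1,\theta_2$ so that $\delta(N(1/\epsilon))>8\epsilon$ for all $0<\epsilon\le10^{-5}$.*

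PROOF. Choose powers of $3$ with $q_1=3$, $q_2=9$, and
$$q_{i+2}\ge\max\{q_{i+1}^2,\ 8q_iN_i\},\qquad\text{where } N_i=N(1200\,q_{i+1}^2).$$
Let $\theta_1=\sum_{i\text{ odd}}1/q_i$ and $\theta_2=\sum_{i\text{ even}}1/q_i$. Their ternary expansions are not eventually periodic, so both are irrational.

Fix $i$. One of the two numbers, say $\theta$, is within $2/q_{i+2}$ of a multiple of $1/q_i$. If $v$ is a sum of at most $N_i$ shifts, one coordinate of $\gamma+v$ has the form $\frac12+j\theta-j'$, with integers $j,j'$ and $0\le j\le N_i$. Because $q_i$ is odd, its absolute value is at least
$$\frac1{2q_i}-\frac{2N_i}{q_{i+2}}\ge\frac1{4q_i}.$$
Now $\kappa(v)-1$ is the average of $e^t-1-t$ over the coordinates $t$ of $\gamma+v$. This function is nonnegative, and it is at least $\rho^2/3$ when $|t|\ge\rho$ and $0<\rho\le1$. Thus $\delta(N_i)\ge1/(144q_i^2)$.

Given $\epsilon$, take $i$ with $1200q_i^2\le1/\epsilon\le1200q_{i+1}^2$. Then $\delta(N(1/\epsilon))\ge1200\epsilon/144>8\epsilon$. $\square$

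LEMMA 2.2. *The POMDP satisfies (1) with $\lambda=0$. For every $\epsilon>0$ it has an $\epsilon$-optimal deterministic periodic clocked controller with five internal states.*

PROOF. Fix a list of shifts with sum $v$. A *round* is a merge followed by this list. A *trial* consists of $N+1$ rounds, and succeeds if no $*$ is observed.

Every trial ends in $\{F,1,2,3,Q_0\}$, and from each of these states a trial succeeds with positive probability. Repeated trials therefore succeed eventually. By (2), each round after the first in a successful trial changes the odds $\rho=x/b$ to $(\rho+1)/\kappa(v)$. The final odds are at least $\sum_{i=1}^N\kappa(v)^{-i}$, which exceeds $1/\epsilon$ for suitable $v$ and $N$.

After a success, answer $0$. From then on, store the bit observed after each answer, wait until a $1$ is observed, and answer with the stored bit. A good state then remains good forever, so the average cost is at most $\epsilon$.

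The clock gives the position within a trial. The five internal states are "no $*$ in this trial," "$*$ seen," "just answered," and "waiting with bit $i$" for $i=0,1$. $\square$

An FSC might try to imitate a long list of shifts by using very small transition probabilities. The next lemma rules this out.

LEMMA 2.3. *Every FSC $\pi$ with $m$ internal states has $J_-^\pi(e_F)\ge\delta(8m)/3$.*

PROOF. Call the $2m$ pairs $(z,y)$ with $y\in\{0,1\}$ *nodes*, and define matrices on the nodes by
$$P_u\big((z,y),(z',y')\big)=\tfrac12P(u\mid z,y)\,P(z'\mid z,y,u).$$
Their sum over $u$ is stochastic. Write $P_{\rm h}$ for the sum over holding controls and $P_{\rm m}$ for the merge matrix. Vector and matrix inequalities are entrywise. For $\beta\in(0,1)$, define the nonnegative matrices
$$R_0=\Big(I-\beta P_{\rm h}-\beta c\sum_{v\in V}P_v\Big)^{-1},\qquad R_j=\Big(I-\beta P_{\rm h}-\beta c\sum_{v\in V}e^{v_j}P_v\Big)^{-1},\quad j=1,2,3.$$
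With $\eta=\delta(8m)/2$, we claim that
$$\frac13\sum_{j=1}^3e^{\gamma_j}R_j\ge(1+\eta)R_0.\tag{3}$$

Expand the inverses as sums over sequences of holding controls and shifts. A sequence with total shift $v$ contributes to the left side $\kappa(v)$ times its contribution to $R_0$. So it suffices to show that sequences with fewer than $8m$ shifts supply at least half of each entry of $R_0$.

Let $H=(I-\beta P_{\rm h})^{-1}$ and $A=\beta H\sum_vP_v$. The matrix $A$ is substochastic, and the sequences with $\ell$ shifts contribute $(cA)^\ell H$ to $R_0$. Let $\Gamma=\sum_\ell(cA)^\ell$. Decomposing paths at their first visit to a node $i$ gives
$$\Gamma(a,i)\Gamma(i,a')\le\Gamma(i,i)\Gamma(a,a')\le2\Gamma(a,a').$$
Summing over $i$ yields $\sum_\ell(\ell+1)(cA)^\ell=\Gamma^2\le4m\Gamma$. Hence $\sum_{\ell\ge8m}(cA)^\ell\le\Gamma/2$. Multiplication by $H$ proves (3).

Start the system at $F$. Let $x$ be the row vector with entries $\sum_t\beta^t\,\mathbb P(S_t\text{ is good},\,(Z_t,Y_t)=a)$. Define $x_j$ likewise for the bad state $j$, and let $b=\sum_jx_j$. The transition rules give
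$$x\le\beta x\Big(P_{\rm h}+c\sum_vP_v\Big)+\beta c(x+b)P_{\rm m},\qquad x_j\ge\beta x_j\Big(P_{\rm h}+c\sum_ve^{v_j}P_v\Big)+\frac{\beta c}3e^{\gamma_j}bP_{\rm m}.$$
Put $T=\beta cP_{\rm m}R_0$. These inequalities and (3) imply $x\le(x+b)T$ and $(1+\eta)bT\le b$. Since $\beta R_0P_{\rm m}$ is substochastic and $c<1$, we have $T^i\to0$. Therefore
$$x\le\sum_{i\ge1}bT^i\le b/\eta .$$
The discounted cost is thus at least $\eta$ times the discounted time spent in good states. The two add up to $1/(1-\beta)$. The joint process is a finite Markov chain, so letting $\beta\uparrow1$ shows that the average cost is at least $\eta/(1+\eta)\ge\delta(8m)/3$. $\square$

LEMMA 2.4. *Every finite-history controller $\pi$ of length $m\ge1$ has $J_-^\pi(e_F)\ge\delta(N)/8$, where $N=(m+3)2^{m+3}$.*

PROOF. We first show that from a good state, given the entire past, $F$ is entered within $m+3$ stages with probability at least $2^{-(m+3)}$.

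Suppose $S_\tau=Q_i$. Any control other than answer $i$ leads to $F$ with probability at least $1/2$. Answer $i$ leads to $W_j$, where $j$ is a fair bit.

In the latter case, draw in advance the coins governing the next $m$ waits. With probability $2^{-m}$ they prescribe $m-1$ stays followed by a move to $Q_j$. On this event, either the controller fails to wait and enters $F$, or it reaches $Q_j$ at time $\tau+m+1$ with recent history $(\text{wait},0)^{m-1}(\text{wait},1)$. That history does not depend on $j$. If $p_j$ is the probability of answer $j$ for this time and history, then $p_0+p_1\le1$. So $F$ is entered by time $\tau+m+2$ with probability at least
$$2^{-m}\cdot\frac12\sum_{j=0}^1\frac{1-p_j}2\ge2^{-(m+2)}.$$
From $W_i$, the next state is $Q_i$ or $F$ with probability at least $1/2$. This proves the claim.

The good states can be left only through $F$. Applying the claim $2^{m+3}$ times, we find that from a good state $F$ is entered within $N$ stages with probability at least $1/2$.

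Next consider a history whose last $*$ is at most $N$ stages old, and write $\delta=\delta(N)$. The odds of a good state are zero just after the $*$. By (2), if they equal $\rho$ before a merge, they are at most $(\rho+1)/(1+\delta)$ from then until the next merge. Hence they never exceed $1/\delta$, and the conditional expected cost is at least $\delta/(1+\delta)\ge\delta/2$.

Let $c_t$ be the expected cost at time $t$. The two estimates give $c_{t+N}\ge(1-c_t)\delta/4$, so $c_t+c_{t+N}\ge\delta/4$. Averaging over $t$ completes the proof. $\square$

Apply Lemma 2.1 with $N(\cdot)=(f(\cdot)+3)2^{f(\cdot)+3}\ge8f(\cdot)$. Lemmas 2.2–2.4 then give our first theorem.

**THEOREM 2.1.** *Let $f:[1,\infty)\to\{1,2,\dots\}$ be nondecreasing. There is a POMDP with eight states, eight controls, three observations, real transition probabilities, and constant optimal average cost $0$, such that for every $0<\epsilon\le10^{-5}$:*

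*(a) no FSC with at most $f(1/\epsilon)$ internal states is $\epsilon$-optimal;*

*(b) no finite-history controller of length at most $f(1/\epsilon)$ is $\epsilon$-optimal;*

*(c) some deterministic periodic clocked controller with five internal states is $\epsilon$-optimal.*

REMARK 2.1. Irrational data cannot be avoided in a statement about all $f$. There are only countably many rational POMDP satisfying (1), and a single function eventually dominates all of their memory requirements.

**2.2. A polynomial bound for clocked controllers.** We now consider an arbitrary finite POMDP satisfying (1).

A *letter* is a pair $(u,y)$, and a *word* is a finite sequence of letters. Let $M_{(u,y)}(s,s')=p(s'\mid s,u)p(y\mid s',u)$, and let $M_w$ be the product of these matrices along the word $w$. Beliefs are row vectors, and $|\xi M_w|$ denotes total mass. When this mass is positive, we write $\xi\cdot w=\xi M_w/|\xi M_w|$ for the posterior. For $B\subset\mathcal S$, let
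$$B\cdot w=\{s': M_w(s,s')>0\text{ for some }s\in B\},$$
and abbreviate $\{s\}\cdot w$ to $s\cdot w$.

Deterministic policies form the compact metrizable space $\Sigma=\mathcal U^{\mathcal Y^*}$. A word $w$ *agrees* with $\sigma\in\Sigma$ if its controls are those that $\sigma$ prescribes along its observations. The continuation policy is then denoted by $\sigma_w$.

Call a family $\mathcal B$ of nonempty subsets of $\mathcal S$ *steady* if there is a constant $C$ with the following property. For each $B\in\mathcal B$ and $k\ge1$, some $\sigma\in\Sigma$ satisfies
$$B\cdot w\in\mathcal B\cup\{\emptyset\}\quad\text{for all }w\text{ agreeing with }\sigma,\tag{4}$$
$$J_k^\sigma(e_s)\le k\lambda+C\quad\text{for all }s\in B.\tag{5}$$
The main step is to show that a steady family can be approached from every belief.

**PROPOSITION 2.1.** *Assume (1). For every $\xi_0$, the closure $K$ of the set of posteriors $\xi_0\cdot w$ contains a belief whose support belongs to a steady family.*

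The proof takes three lemmas. We select an optimal stationary regime of minimal support. Within it, costs cannot fall far below $k\lambda$, because a large saving could be repeated. Since their mean is $k\lambda$, they are then seldom far above it.

For $x=(\xi,\sigma)\in\mathcal P(\mathcal S)\times\Sigma$, call $w$ *possible at $x$* if it agrees with $\sigma$ and $\xi M_w\ne0$. In that case put $x\cdot w=(\xi\cdot w,\sigma_w)$. The set where $w$ is possible is open, and $x\mapsto x\cdot w$ is continuous on it.

Consider the Markov chain that moves from $x$ to $x\cdot(u,y)$ with probability $|\xi M_{(u,y)}|$, for each possible letter. Its transition operator preserves continuity. Hence weak limits of expected occupation measures, over horizons tending to infinity, are invariant.

For an invariant probability measure $\mu$ we have $\int J_k^\sigma(\xi)\,d\mu=k\int J_1^\sigma(\xi)\,d\mu$. By (1) and Fatou's lemma, $\int J_1^\sigma(\xi)\,d\mu\ge\lambda$. Call an invariant $\mu$ *optimal* if equality holds.

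LEMMA 2.5. *There is an optimal measure $\mu$, with support $X\subset K\times\Sigma$, such that for every $x=(\xi,\sigma)\in X$:*

*(a) $x\cdot w\in X$ whenever $w$ is possible at $x$;*

*(b) if $J_+^\sigma(\xi)\le\lambda$, these points $x\cdot w$ are dense in $X$.*

PROOF. Finite-horizon problems have deterministic optimal policies. So there are $k_j\to\infty$ and $\sigma_j\in\Sigma$ with $\limsup_jJ_{k_j}^{\sigma_j}(\xi_0)/k_j\le\lambda$. A limit of the corresponding occupation measures is an optimal measure on $K\times\Sigma$.

The optimal measures carried by a compact set form a weakly compact set. Thus, if each member of a nested family of compact sets carries an optimal measure, so does their intersection. By Zorn's lemma there is a minimal compact $X\subset K\times\Sigma$ carrying an optimal measure $\mu$. Every optimal measure on $X$ then has support $X$.

If a letter is possible at $x\in X$, each neighborhood of its successor is entered with probability bounded away from zero from points near $x$. By invariance, that neighborhood has positive measure. This gives (a).

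In (b), a limit of the occupation measures from $x$ is optimal and is carried by the closure of the points $x\cdot w$. By minimality, this closure is $X$. $\square$

Fix $\mu$ and $X$. Draw $(\xi,\sigma)$ from $\mu$, draw $S_0$ from $\xi$, and apply $\sigma$. The resulting sequence of states and letters is stationary.

Let $\mathcal L_s$ be the set of words $w$ such that, with positive probability, $S_0=s$ and the letters begin with $w$. It is closed under taking prefixes. Since $\mu$ has support $X$,
$$w\in\mathcal L_s\iff s\cdot w\neq\emptyset,\text{ and }w\text{ agrees with }\sigma\text{ for some }(\xi,\sigma)\in X\text{ with }\xi(s)>0.\tag{6}$$
Call $r\in\mathcal L_s$ *saturated for $s$* if $|s\cdot rv|\le|s\cdot r|$ whenever $rv\in\mathcal L_s$. Every word in $\mathcal L_s$ has a saturated extension. The next lemma shows that the support of a saturated word can be recovered exactly.

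LEMMA 2.6. *Let $r$ be saturated for $s$, let $B=s\cdot r$, and let $q^*\in B$. There are constants $C_1,p_1>0$ and a randomized control rule with the following property. Suppose the rule is given a set $D=s\cdot rv$ with $rv\in\mathcal L_s$, and is started at any state in $D$. Then it stops after at most $C_1$ stages in expectation. The final state lies in $B$, and equals $q^*$ with probability at least $p_1$.*

PROOF. Allow the control $u$ at $D$ if there are $v,y$ with $D=s\cdot rv$ and $rv(u,y)\in\mathcal L_s$. By (6), some control is allowed at each such $D$. Also by (6), if $u$ is allowed, every nonempty $D\cdot(u,y')$ is again of the stated form. Choose allowed controls uniformly and update $D$ after each observation. The pairs $(q,D)$, where $q\in D$ is the true state, form a finite Markov chain.

We claim that $(q^*,B)$ is accessible from every pair $(q,D)$. Write $D=s\cdot rv$. In the stationary process, the event that $S_0=s$, the first letters are $rv$, and the state is then $q$, has positive probability. By Poincaré recurrence, there is a word $v'$ with $s\in q\cdot v'$ and $rvv'r\in\mathcal L_s$. The set $s\cdot rvv'r$ contains $B$, so it equals $B$ by saturation. Moreover $q^*\in q\cdot v'r$. Thus the chain can follow $v'r$ to $(q^*,B)$.

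Now stop with probability $1/2$ whenever $D=B$. The constants exist because the chain is finite. $\square$

Define the *saving* $a_k(\sigma,s)=k\lambda-J_k^\sigma(e_s)$. We measure savings with the function $\psi(t)=t+t^+$, and put
$$\Phi_k(\xi,\sigma)=\sum_s\xi(s)\,\psi\big(a_k(\sigma,s)\big).$$
Here $t^\pm=\max\{\pm t,0\}$. The extra term $t^+$ lets us control cancellation between savings at some hidden states and losses at others.

LEMMA 2.7. *The functions $\Phi_k$ are bounded above on $X$, uniformly in $k$.*

PROOF. Let $G_j=\max\{\Phi_k(x):x\in X,\ 0\le k\le j\}$, and suppose that $G_j\to\infty$.

*Step 1: an inequality.* Fix $x=(\xi,\sigma)\in X$ and $l\le k\le j$. Let $E_s$ denote expectation under $\sigma$ from state $s$. Let $W$ be the word formed by the first $l$ letters, and put $b=a_{k-l}(\sigma_W,S_l)$. Then $a_k(\sigma,s)=a_l(\sigma,s)+E_sb$. The function $\psi$ is subadditive, and
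$$E_s\psi(b)-\psi(E_sb)=\min\{E_sb^+,E_sb^-\}.$$
Averaging over $\xi$ and rearranging, we obtain
$$\sum_s\xi(s)\min\{E_sb^+,E_sb^-\}+\sum_w|\xi M_w|\big(G_j-\Phi_{k-l}(x\cdot w)\big)\le\Phi_l(x)+G_j-\Phi_k(x).\tag{7}$$
The second sum is over the words of length $l$ possible at $x$. Every term on the left is nonnegative.

*Step 2: a test word.* Start with the empty word and go through the states $s$ in turn. Whenever the current word lies in $\mathcal L_s$, extend it to a word saturated for $s$. The final word $\bar w$ lies in at least one $\mathcal L_s$, so it is possible on a nonempty open subset of $X$. For every $s$ with $\bar w\in\mathcal L_s$, some prefix of $\bar w$ is saturated for $s$.

*Step 3: moving to the test word.* Choose $x_j\in X$ and $k_j\le j$ with $\Phi_{k_j}(x_j)=G_j$. Since $\Phi_k\le2k$, we have $k_j\to\infty$. Along a subsequence, $x_j\to x=(\xi,\sigma)$. By (7) and continuity, $\Phi_l(x)\ge0$ for every $l$.

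By (1), $a_l(\sigma,s)^+=o(l)$ for each $s$. Hence $\sum_s\xi(s)a_l(\sigma,s)\ge-o(l)$, that is, $J_+^\sigma(\xi)\le\lambda$. Lemma 2.5(b) now gives a word $w$, possible at $x$, such that $\bar w$ is possible at $x\cdot w$. By (7), $G_j-\Phi_{k_j-|w|}(x_j\cdot w)$ is bounded.

Replace $x_j,k_j,x$ by $x_j\cdot w$, $k_j-|w|$, and $x\cdot w$. We then have $x_j=(\xi_j,\sigma_j)\to x$, the word $\bar w$ is possible at $x$, and $G_j-\Phi_{k_j}(x_j)$ is bounded.

*Step 4: a large saving on a recoverable support.* Apply (7) to $x_j,k_j$ with $l=|\bar w|$, writing $b_j$ for $b$. The right side is bounded, and $|\xi_jM_{\bar w}|$ is bounded away from zero. Hence $\Phi_{k_j-l}(x_j\cdot\bar w)\to\infty$. Along a further subsequence, there are fixed states $s,s'$ with $M_{\bar w}(s,s')>0$ and
$$\omega_j\,a_{k_j-l}\big((\sigma_j)_{\bar w},s'\big)\to\infty,\qquad\text{where }\omega_j=\xi_j(s)\in(0,1].\tag{8}$$
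The weights $\omega_j$ may tend to zero. By (8), $\omega_jE_sb_j^+\to\infty$. The first sum in (7) therefore forces $\omega_jE_sb_j^-$ to remain bounded.

By (6), $\bar w\in\mathcal L_s$. Write $\bar w=rr'$ with $r$ saturated for $s$. Let $B=s\cdot r$, and choose $q^*\in B$ with $M_{r'}(q^*,s')>0$. For $q\in B$, put $\alpha_j(q)=a_{k_j-|r|}((\sigma_j)_r,q)$.

From $s$, the event that the first letters are $r$ and the state is then $q$ has probability $M_r(s,q)>0$. Conditioning on this event gives
$$\alpha_j(q)\ge-l-\frac{E_sb_j^-}{M_r(s,q)}+M_{r'}(q,s')\,a_{k_j-l}\big((\sigma_j)_{\bar w},s'\big)^+ .$$
Consequently, for some $C_2\geq 0$ independent of $j$,
$$\omega_j\alpha_j(q)\ge-C_2\quad\forall\,q\in B,\qquad\omega_j\alpha_j(q^*)\to\infty.\tag{9}$$

*Step 5: repeating the saving.* Start at $q^*$ and repeat the following cycle. Set $D=B$. Apply $(\sigma_j)_r$ for $k_j-|r|$ stages while updating $D$, and then apply the rule of Lemma 2.6. That lemma applies because, by (6), any word $v$ generated in the first part satisfies $rv\in\mathcal L_s$.

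The states at which cycles begin form a Markov chain on $B$ that enters $q^*$ from every state with probability at least $p_1$. Under its unique stationary law, a cycle has finite expected length. For large $j$, its expected total of $\lambda-g$ is at least
$$\frac{p_1\omega_j\alpha_j(q^*)-C_2}{\omega_j}-C_1 .$$
This is positive for large $j$, by (9) and $\omega_j\le1$. The renewal reward theorem, applied between cycles that begin at $q^*$, then gives an average cost below $\lambda$. This contradicts (1). $\square$

PROOF OF PROPOSITION 2.1. Let $G>0$ be an upper bound from Lemma 2.7. Since $\mu$ is optimal, $\int\sum_s\xi(s)a_k(\sigma,s)\,d\mu=0$. Therefore
$$\int\sum_s\xi(s)a_k(\sigma,s)^-\,d\mu=\int\sum_s\xi(s)a_k(\sigma,s)^+\,d\mu=\int\Phi_k\,d\mu\le G.\tag{10}$$
Let $\mathcal B$ consist of the sets that occur as $\operatorname{supp}\xi$ with positive $\mu$-probability. Each is the support of a belief in $K$. By invariance, almost every $(\xi,\sigma)$ satisfies (4) with $B=\operatorname{supp}\xi$.

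Choose $\eta>0$ so that, for every $B\in\mathcal B$, the event $\{\operatorname{supp}\xi=B,\ \min_{s\in B}\xi(s)\ge\eta\}$ has measure at least $\eta$. By (10), for each $k$ this event contains a point that satisfies (4) and $\sum_s\xi(s)a_k(\sigma,s)^-\le G/\eta$. Its policy satisfies (5) with $C=G/\eta^2$. $\square$

To store the policies in (5) compactly, we use a standard estimate on polyhedral approximation (Dudley [5], Bronshteyn and Ivanov [2]). We include its short proof.

LEMMA 2.8. *Let $B\subset\mathcal S$ be nonempty, let $k\ge1\ge\epsilon>0$, and let $\mathcal A\subset[0,k]^B$ be finite and nonempty. There is a subset $\mathcal A'$ with at most $C_n(k/\epsilon)^{(n-1)/2}$ elements, where $C_n$ depends only on $n$, such that*
$$\min_{\alpha\in\mathcal A'}\xi\alpha\le\min_{\alpha\in\mathcal A}\xi\alpha+\epsilon,\qquad\forall\,\xi\in\mathcal P(B).$$

PROOF. Choose a minimizer $\alpha_\xi\in\mathcal A$ for each $\xi$. Put $h(\xi)=\xi-\Pi\alpha_\xi/k$, where $\Pi$ is the orthogonal projection onto vectors with coordinate sum zero. Since $\zeta(\alpha_\zeta-\alpha_\xi)\le0$,
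$$\xi(\alpha_\zeta-\alpha_\xi)\le(\xi-\zeta)(\alpha_\zeta-\alpha_\xi)\le\frac k4\|h(\xi)-h(\zeta)\|_2^2 .$$
The image of $h$ lies in an affine space of dimension $|B|-1$, and its diameter is bounded in terms of $n$. Take a maximal $\sqrt{\epsilon/k}$-separated set of points $h(\zeta)$, and keep the corresponding $\alpha_\zeta$. $\square$

**THEOREM 2.2.** *Let a finite POMDP with $n$ states satisfy (1). There is a constant $C'$, depending on the POMDP, such that for every $0<\epsilon\le1$ some deterministic periodic clocked controller with at most $C'\epsilon^{-(n-1)}$ internal states is $\epsilon$-optimal. The controller does not depend on the initial distribution.*

PROOF. It suffices to achieve average cost at most $\lambda+6n\epsilon$. Let $\mathcal B$ be the union of all steady families. There are finitely many, so $\mathcal B$ is steady, with some constant $C\ge1$. Put $k=\lceil C/\epsilon\rceil$.

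*Plans.* We use backward induction with pruning, as in point-based value iteration [13]. Each $B\in\mathcal B$ has one retained plan of length zero, with cost zero. For $1\le j\le k$, a plan of length $j$ for $B$ consists of:

- a control $u$ such that every nonempty $B\cdot(u,y)$ lies in $\mathcal B$;
- for each $y$ with $B\cdot(u,y)\ne\emptyset$, a retained plan of length $j-1$ for that set.

Each plan has a cost vector in $[0,k]^B$. For each $B$ and $j$, retain a subset of the plans as given by Lemma 2.8.

Property (4) passes to continuation policies. Induction on $j$ therefore shows that, for $\xi\in\mathcal P(B)$ and $\sigma$ satisfying (4), some retained plan of length $j$ costs at most $J_j^\sigma(\xi)+j\epsilon$ from $\xi$. By (5),
$$\text{from each }\xi\in\mathcal P(B),\text{ some retained plan of length }k\text{ costs at most }k(\lambda+2\epsilon).\tag{11}$$

*Trials.* Apply Proposition 2.1 to a one-step posterior of $\xi$. It gives a nonempty word $w$ and a set $B\in\mathcal B$ with $|\xi M_w|>0$ and $(\xi\cdot w)(B)>1-\epsilon$. These conditions are open in $\xi$. By compactness, there is $p>0$ such that every $\xi$ has such a pair with $|\xi M_w|\ge p$.

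We design the controller for the uniform initial distribution $\hat\xi$. It begins with $I$ scheduled trials, where $(1-p)^I\le\epsilon$. For trial $i$, choose the pair $(w_i,B_i)$ for the conditional state distribution given that all earlier trials failed. The controller applies all the controls of $w_i$ and records whether all the observations match. If they do, the trial succeeds and the remaining trials are abandoned. Here and below, choices conditioned on null events are arbitrary.

The words $w_i$ and their starting times are fixed in advance. Thus this phase needs only the clock and one bit.

*Blocks.* Divide time into blocks of length $k$, and let $T_0$ be a block boundary after the last scheduled trial. After success in trial $i$, the controller follows retained plans, starting from $B_i$ and updating this set with each letter. Its first plan lasts until the end of the current block, and later plans last one block each. It enters an idle state, with a fixed control, if all trials fail or if the tracked set becomes empty.

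Call a run *sound* if some trial $i$ succeeds with the true state in $B_i$. This event is determined by time $T_0$ and has probability at least $1-2\epsilon$. In a sound run, the true state remains in the tracked set.

Before $T_0$, choose plans arbitrarily. At a block boundary $t\ge T_0$ with tracked set $B$, use the plan given by (11) for the law of $S_t$ conditioned on soundness and on that tracked set. This choice is a fixed function of $t$ and $B$. Each such block has expected cost at most $k(\lambda+4\epsilon)$.

Besides the trial bit and the idle state, the controller stores only $B$ and the index of a retained plan. The clock supplies the plan's remaining length. The number of internal states is at most
$$3+2^nC_n(k/\epsilon)^{(n-1)/2}=O\big(\epsilon^{-(n-1)}\big).$$

*Restarting.* We finish with the argument of Yu and Bertsekas [17]. Let $\pi$ be the controller just defined. For a sufficiently large multiple $T$ of $k$,
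$$\frac1n\sum_sJ_T^\pi(e_s)=J_T^\pi(\hat\xi)\le T(\lambda+5\epsilon),\qquad J_T^\pi(e_s)\ge T(\lambda-\epsilon)\quad\forall\,s,$$
where the second inequality follows from (1). Hence $J_T^\pi(e_s)\le T(\lambda+6n\epsilon)$ for every $s$. Restarting $\pi$ every $T$ stages gives the required periodic controller. $\square$

REMARK 2.2. The period $T$ admits no general rate, since otherwise Theorem 2.2 would contradict Theorem 2.1(a). Our proof also gives no estimate of $C'$.

REMARK 2.3. The proof uses the dynamics only through the matrices $M_{(u,y)}$. It therefore also covers models in which the observation depends on both the old and the new state.

## 3. Examples.

The first example illustrates the two phases of the controller in Theorem 2.2.

EXAMPLE 3.1. In the POMDP of §2.1, the four singletons of good states form a steady family with $C=0$: answer $i$ at $Q_i$, and wait at $W_i$. Maintaining the optimal cost thus takes a fixed amount of memory. The words that approach this family from $F$ can be extremely long, but they can be scheduled in advance. A small FSC cannot generate these words. A finite-history controller can generate them, but with a short history it loses the stored bit too often. $\square$

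The next example shows that the exponent in Theorem 2.2 must grow linearly with $n$. This holds even when the state process is an uncontrolled, irreducible, aperiodic Markov chain.

EXAMPLE 3.2. Let $n=4d$. A state consists of an index $i\in\{1,\dots,d\}$, a sign $b\in\{-1,1\}$, and a flag. With probability $2/3$, the pair $(i,b)$ is kept and the flag becomes *old*. Otherwise the pair is redrawn uniformly and the flag becomes *new*.

The observation $y\in\{-1,0,1\}^d$ has probability $3^{-d}$ at an old state and $3^{-d}(1+by^i)$ at a new one. The controls are $u\in\{-1,1\}^d$. The cost is $1$ if $u^i\ne b$ and $0$ otherwise.

*We claim that (1) holds, and that every $\epsilon$-optimal clocked controller, even a randomized and nonperiodic one, has at least $c_d\,\epsilon^{-d/\log_29}$ internal states, where $c_d>0$ depends only on $d$.* Note that $d/\log_29>n/13$.

For every initial distribution, the observations are independent and uniform. Put $x_0=0$ and $x_{t+1}=(2x_t+Y_{t+1})/3$. By Bayes' rule, the posterior probability of $(i,b)$ is $(1+bx_t^i)/(2d)+O((2/3)^t)$, with no error term under the uniform prior. Since $x_t$ converges in law, (1) holds with $\lambda=\frac12-\frac12\lim_tE|x_t^1|$. Under the uniform prior, the conditional expected cost of $u$ exceeds the minimum by
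$$\frac1d\sum_i|x_t^i|\,\mathbf 1\{u^ix_t^i<0\}.\tag{12}$$

Consider a clocked controller with $m$ internal states. Let $L$ be the least integer with $2^L\ge4(2m)^{1/d}$, let $h=2^{-L}$, and fix $t\ge L$. We need two facts.

First, $3^tx_t^i=\sum_{j=1}^t2^{t-j}3^{j-1}Y_j^i$. Successive reductions modulo $3$ recover the digits $Y_j^i$ from this integer. So $x_t^i$ is uniform on $3^t$ distinct multiples of $3^{-t}$, and an interval of length $3h$ has probability at most $4h$. The $d$ coordinates are independent.

Second, for each $\theta\in h\mathbb Z\cap(-1,1)$, some sequence of $L$ digits carries $\theta$ to $0$ under the maps $x\mapsto(2x+y)/3$. Indeed, at $a/2^l$ choose $y$ so that $3$ divides $a+y2^{l-1}$. The image then lies in $2^{-(l-1)}\mathbb Z\cap(-1,1)$. The resulting sequence carries any $x$ to $(2/3)^L(x-\theta)$, so it tests the sign of $x-\theta$.

The controller's random choices can be drawn in advance, independently of the observations, and we condition on them. Then $U_{t+L}$ is a function of $Z=Z_{t+1}$ and $\omega=(Y_{t+1},\dots,Y_{t+L})$, and $\omega$ is independent of $(Z,x_t)$.

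Let $\omega[i,\theta]$ be $\omega$ with its $i$th coordinate sequence replaced by the test for $\theta$. Let $I_i(z,\omega)$ be the set of $x\in[-1,1]$ such that
$$U_{t+L}^i(z,\omega[i,\theta])=\operatorname{sign}(x-\theta)\quad\text{for all }\theta\in h\mathbb Z\cap(-1,1)\text{ with }|x-\theta|\ge h .$$
This set has diameter at most $3h$, since two points farther apart would require opposite answers to one test. Thus, for each $\omega$, the $m$ sets $\prod_iI_i(z,\omega)$ together contain $x_t$ with probability at most $m(4h)^d\le1/2$. It follows that
$$\sum_i\mathbb P\big(x_t^i\notin I_i(Z,\omega)\big)\ge\tfrac12 .$$

The $i$th event does not involve the $i$th coordinate sequence of $\omega$. Given that event, with probability at least $3^{-L}$ this sequence is a test that the controller fails with $|x_t^i-\theta|\ge h$. In that case $|x_{t+L}^i|\ge(2/3)^Lh=3^{-L}$.

By (12), the expected excess cost at time $t+L$ is at least $9^{-L}/(2d)$. This holds for all $t\ge L$, and $2^L\le8(2m)^{1/d}$. Hence $\epsilon$-optimality requires
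$$\epsilon\ge\frac{(2m)^{-(\log_29)/d}}{1458\,d},$$
which proves the claim. $\square$

## 4. Concluding remarks.

A constant optimal average cost guarantees that near-optimal finite-state and finite-history controllers exist, but it implies no rate of growth for their size. It does limit the memory that must respond to observations. For each fixed $n\ge4$, the worst case over such POMDP with at most $n$ states is of order $n\log(1/\epsilon)$ bits, where the POMDP is held fixed as $\epsilon\to0$. Everything else can be supplied by a periodic schedule.

We have not determined the exact exponent for clocked controllers, which lies between $n/13$ and $n-1$ when four divides $n$. We also do not know whether a polynomial bound holds for a single initial distribution when (1) fails. Our proof needs (1) both to make failed trials harmless and to exclude repeatable savings at individual hidden states.
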